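# Sharp Limits of Stability-Based Utility Bounds for Differentially Private Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far uniform stability can improve the $\mathcal O\big(\frac{\sqrt p}{n\epsilon}\big)$ high probability excess population risk bound of Kang, Liu, Li and Wang (2022) under the Polyak-Łojasiewicz (PL) condition. Their analysis declines to give adjacent datasets the same noise. We allow the best coupling of the two outputs, chosen separately for each adjacent pair, and call the resulting notion *stability in law*.

We first show that no coupling helps gradient perturbation: on smooth PL losses, their stability estimate is tight, including its logarithmic factors. We then consider any algorithm that is $\gamma$-stable in law and has optimization error $r^2\ge 1/n$. For Lipschitz, $\alpha$-Hölder smooth PL losses, its worst-case high probability excess risk is
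$$\tilde\Theta\big(r^2+\min\{r^{1+\alpha},(\gamma^2r)^{1/3}\}\big).$$
The lower bound is attained by a differentially private algorithm on a strongly convex loss. In particular, for $\alpha\le2/3$, stability and optimization error of order $1/n$ guarantee the rate $n^{-5/6}$ and no better, although they give $\tilde{\mathcal O}(1/n)$ when all datasets share one random seed. Under the Generalized Bernstein condition alone, the sharp exponent of $\gamma$ is $3/4$.

## 1. Introduction

Models trained on personal data can reveal that data. Differential privacy (DP) limits this risk by randomizing the training procedure (Dwork and Roth 2014). A private model is usually trained once, so its utility guarantee should hold with high probability over both the sample and the noise.

Uniform stability is a standard route to such guarantees. For a randomized algorithm, one must decide how the runs on two adjacent datasets are compared. Most analyses give them the same noise. Kang et al. (2022) object to this convention and compare independent runs. Under the PL condition, they bound the distance between the runs by the square root of the optimization error. With the Generalized Bernstein condition, this leads to their rate $\frac{\sqrt p}{n\epsilon}$.

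That rate is the square root of the privacy term $\frac p{n^2\epsilon^2}$ known for strongly convex losses. There is a natural way to try to remove the square root while respecting their objection. As in the definition of DP, compare the two output *distributions*, one adjacent pair at a time, using the best coupling. This leads to the question:

*Which high probability excess risk does uniform stability guarantee when it is a property of the output distributions only?*

We answer it up to logarithmic factors. Our contributions are the following.

(1) Under the smooth PL assumptions of Kang et al., gradient perturbation can have stability $\Omega\big(\sqrt{p\log n\log(1/\delta)}/(n\epsilon)\big)$ under every coupling. This matches their upper bound (Theorem 1).

(2) If an algorithm is $\gamma$-stable in law, the square root $r$ of its optimization error can be replaced by $r^2+\gamma+(\gamma^2r)^{1/3}$. This needs neither smoothness nor convexity (Theorem 2).

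(3) Our main result is an example showing that the cube root is necessary, even for strongly convex losses and private algorithms. It also gives the exact effect of Hölder smoothness (Theorem 3).

(4) Under the Generalized Bernstein condition alone, the sharp dependence on the stability parameter is $\gamma^{3/4}$ (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. Complete proofs are in Appendix A.

## 2. Related Work

For strongly convex losses, the optimal private rate is $\frac1n+\frac p{n^2\epsilon^2}$ up to logarithms (Bassily, Smith and Thakurta 2014; Feldman, Koren and Talwar 2020). Private empirical risk minimization under the PL condition was studied by Wang, Ye and Xu (2017) and Menart et al. (2024). Charles and Papailiopoulos (2018) bounded stability under this condition by the square root of the optimization error.

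High probability bounds from uniform stability go back to Bousquet and Elisseeff (2002). They were sharpened by Feldman and Vondrák (2018; 2019) and by Bousquet, Klochkov and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026) removed the remaining $\log n$ factor.

The result closest to ours is due to Klochkov and Zhivotovskiy (2021). Under the Bernstein condition, they bound the excess risk by $\tilde{\mathcal O}(r^2+\gamma+1/n)$. Their theorem concerns deterministic algorithms. It extends to randomized ones by conditioning on a seed shared by all datasets.

Stability in Wasserstein distance has been used for bounds in expectation (Raginsky, Rakhlin and Telgarsky 2017; Zhu et al. 2023). Yuan and Li (2022) obtain high probability bounds for randomized algorithms by selecting among several runs. We study the excess risk of a single run. Table 1 compares the results.

**Table 1.** Excess risk at optimization error $r^2\ge1/n$ and stability $1/n\le\gamma\le r$, omitting logarithms. E. stands for expectation and H.P. for high probability.

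| | Stability | Assumptions | Bound | Type |
|---|---|---|---|---|
| Shalev-Shwartz et al. (2010) | in expectation | bounded loss | $r^2+\gamma$ | E. |
| Klochkov and Zhivotovskiy (2021) | shared noise | Bernstein | $r^2+\gamma$ | H.P. |
| Kang et al. (2022) | independent noise | Lipschitz, PL | $r$ | H.P. |
| Theorems 2, 3 (sharp) | in law | Lipschitz, PL | $r^2+(\gamma^2r)^{1/3}$ | H.P. |
| Theorems 2, 3 (sharp) | in law | also $\alpha$-Hölder smooth | $r^2+\min\{r^{1+\alpha},(\gamma^2r)^{1/3}\}$ | H.P. |
| Theorem 4 (sharp exponent) | in law | Bernstein, $r^2=\gamma$ | $\gamma^{3/4}$ | H.P. |

Our proofs borrow three ideas. The convex function that penalizes unseen examples follows Shalev-Shwartz et al. (2010) and Feldman (2016). Lemma 2 is a replace-one argument in the spirit of Chatterjee (2007) and Feldman and Vondrák (2018). The first step of Appendix A.3 is a quantitative form of the common-kernel characterization of invex families (Martínez-Legaz 2009).

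## 3. Preliminaries

The sample $S=(z_1,\dots,z_n)$, $n\ge2$, is drawn i.i.d. from $P$. We write $Pf$ and $P_nf$ for population and sample means. The loss $\ell(z,\theta)$ is bounded on a convex set $\mathcal C\subseteq\mathbb R^p$. The population and empirical risks are $R$ and $R_n$, and $\theta^*$ minimizes $R$. For an output $\hat\theta$, put
$$h_\theta=\ell(\cdot,\theta)-\ell(\cdot,\theta^*),\qquad X=R(\hat\theta)-R(\theta^*),\qquad \Delta=R_n(\hat\theta)-\inf_{\mathcal C}R_n .$$
Thus $X=Ph_{\hat\theta}$ is the excess population risk, $\Delta$ is the optimization error, and $P_nh_{\hat\theta}\le\Delta$.

The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. Constants in $\lesssim$ and $\mathcal O$ are absolute. A tilde hides powers of $\log n$, $\log(1/\delta)$ and $\log(1/\zeta)$, where $\zeta$ is the failure probability. We write $S\sim S'$ if the datasets differ in one entry.

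**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all $S\sim S'$ and all events $O$.

**Definition 2 (Stability in law).** Let $d(\theta,\theta')=\sup_z|\ell(z,\theta)-\ell(z,\theta')|$. An algorithm is *$\gamma$-stable in law* if, for every $S\sim S'$, its outputs on $S$ and $S'$ have a coupling with $d(\hat\theta,\hat\theta')\le\gamma$ almost surely.

This is a bound on the $\infty$-Wasserstein distance between the outputs. For deterministic algorithms it is uniform stability. Shared noise and independent noise are two particular couplings.

**Assumption 1 ($G$-Lipschitz).** The loss is differentiable, $\|\nabla\ell(z,\theta)\|\le G$, and $P\nabla\ell(\cdot,\theta^*)=0$. The last condition holds whenever $\theta^*$ is interior.

**Assumption 2 (PL condition).** For every dataset of size $n$ and every $\theta$, we have $\|\nabla R_n(\theta)\|^2\ge2\mu\,(R_n(\theta)-\inf_{\mathcal C} R_n)$.

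**Assumption 3 ($\alpha$-Hölder smooth).** For some $\alpha\in[0,1]$, we have $\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le H\|\theta-\theta'\|^\alpha$.

**Assumption 4 (Quadratic growth).** Every empirical risk has a minimizer $\theta_n^*$ with $R_n(\theta)-R_n(\theta_n^*)\ge\frac\mu2\|\theta-\theta_n^*\|^2$ for all $\theta$.

**Assumption 5 (Generalized Bernstein condition).** $Ph_\theta^2\le B\,Ph_\theta$ for all $\theta$.

Kang et al. use Assumption 4 as part of the PL condition. We need it only together with Assumption 3. A $\mu$-strongly convex loss satisfies Assumptions 2 and 4.

## 4. Sharp Limits of Stability-Based Utility Bounds

### 4.1. Privacy Guarantees

Gradient perturbation runs $T$ steps of
$$\theta_t=\theta_{t-1}-\eta\,(\nabla R_n(\theta_{t-1})+b_t),\qquad b_t\sim\mathcal N(0,\sigma^2I_p).\tag{1}$$
Following Wang, Ye and Xu (2017), Kang et al. obtain privacy by taking $\sigma\asymp G\sqrt{T\log(1/\delta)}/(n\epsilon)$. Our main example uses only the Gaussian mechanism.

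**Lemma 1 (Dwork and Roth 2014, Theorem A.1).** Let $\epsilon,\delta\in(0,1)$, and suppose $\|F(S)-F(S')\|\le s$ for all $S\sim S'$. If $\sigma>s\sqrt{2\log(1.25/\delta)}/\epsilon$, then $F(S)+\mathcal N(0,\sigma^2I)$ is $(\epsilon,\delta)$-DP.

### 4.2. Analysis of the stability

For smooth PL losses and $T\asymp\log n$, Lemma 3 of Kang et al. and their optimization bound give $d(\hat\theta,\hat\theta')=\mathcal O(\sigma\sqrt p)$ with high probability. Under strong convexity, shared noise improves this to $\mathcal O(1/n)$ (Hardt, Recht and Singer 2016). Under the PL condition, no coupling improves it.

**Theorem 1.** There are absolute constants $c,C,L>0$ with the following property. Let $T\ge C\log n$, $p\ge C\log(nT)$ and $\frac1n\le\sigma\le\frac1{4\sqrt p}$. Then there are an $L$-smooth loss and datasets $S\sim S'$ such that:

- the loss is $C$-Lipschitz, with values in $[0,C]$, on the ball of radius $2$;
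- all its empirical and population risks satisfy the PL and quadratic growth conditions with $\mu=1/6$;
- for (1) with $\theta_0=0$ and $\eta=1/L$, every coupling of the outputs on $S$ and $S'$ satisfies
$$\mathbb P\big[d(\theta_T,\theta_T')\ge c\,\sigma\sqrt p\,\big]\ge\frac1{5n\sigma}.$$

This holds whether or not the iterates are projected onto the ball.

The proof is in Appendix A.1. The noise keeps the iterates at distance about $\sigma\sqrt p$ from the minimizer. At that distance, the PL condition allows a double well in one coordinate, and a single example biases the choice of well.

**Remark 1.** With the noise level of Section 4.1, the two losses differ by $\Omega\big(\sqrt{pT\log(1/\delta)}/(n\epsilon)\big)$ with probability $\tilde\Omega(\epsilon)$. So a better uniform stability estimate for (1) cannot improve the rate of Kang et al.

### 4.3. Analysis of the excess population risk

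Other private algorithms are much more stable. For example, output perturbation is $\mathcal O(G^2/(\mu n))$-stable in law under Assumptions 1 and 4. We now determine what such stability guarantees.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and the algorithm is $\gamma$-stable in law. For $q\ge2$, let $D=\|\Delta\|_q+\frac{qG^2}{\mu n}$. Then
$$\|X\|_q\lesssim D+q\gamma+\Big(q\gamma^2G\sqrt{D/\mu}\Big)^{1/3}.\tag{2}$$
If Assumptions 3 and 4 also hold, then every algorithm, stable or not, satisfies
$$\|X\|_q\lesssim H\,(D/\mu)^{(1+\alpha)/2}.\tag{3}$$

Taking $q=\max\{2,\log(1/\zeta)\}$ gives $X\le e\|X\|_q$ with probability at least $1-\zeta$.

The proof is in Appendix A.3. Bound (3) is elementary. For (2), we show that $h_\theta$ is a linear function of $\nabla\ell(\cdot,\theta^*)$ plus an almost nonnegative remainder. These two parts need not be stable separately. We therefore replace the linear part by a regularized robust regression of $h_\theta$ on the gradients. Balancing its stability against its residual gives the cube root.

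Our main result shows that neither bound can be improved.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $p\ge Cn$, $\alpha\in[0,1]$, $\gamma\in[\frac1n,1]$, $r\in(0,\frac16]$ and $\zeta\in(0,\frac18]$. Put
$$a=\min\Big\{r^{1+\alpha},\ \Big(\frac{\gamma^2r}{2\log(16n)}\Big)^{1/3},\ \frac\gamma\zeta\Big\}.$$
Then there are a distribution, a $1$-strongly convex loss with values in $[0,C]$ satisfying Assumptions 1–4 with $G,H\le C$ and $\mu=1$, and an algorithm such that:

1. the algorithm is $C\gamma$-stable in law;
2. on every dataset, $\|\Delta\|_q\le Cr^2(1+q/\log n)$ for all $q\ge2$;
3. on every dataset, $\mathbb P\big[X\ge(r^2+a)/2\big]>\zeta$;
4. the algorithm is $(\epsilon,\delta)$-DP whenever $\epsilon\in(0,1)$, $8\zeta\le\delta\le\frac12$ and $r\ge C\sqrt{p\log(1/\delta)}/(n\epsilon)$.

The proof is in Appendix A.4, and we sketch it here. The algorithm adds Gaussian noise of scale $\sigma$ to a mean of nearly orthogonal vectors in $\mathbb R^k$. On a rare event, it also raises the loss of every unseen example by $a$. With shared noise, its stability would be of order $a$.

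A better coupling shifts the Gaussian vector so as to cancel the change at the replaced example. This moves the other losses by about $a/\sqrt k$. It also distorts the Gaussian law by a relative amount $a/\sigma$. We undo the distortion by adjusting the penalty by about $a^2/\sigma$. The constraints
$$a/\sqrt k\lesssim\gamma,\qquad a^2/\sigma\lesssim\gamma,\qquad\sigma\sqrt k=r$$
can all be met when $a^3\approx\gamma^2r$.

**Corollary 1.** Let $p\ge Cn$, $\gamma\in[\frac1n,1]$, $r\in[n^{-1/2},\frac16]$ and $\zeta=n^{-b}$ for a fixed $b\ge1$. Consider all problems satisfying Assumptions 1–4 with $G,H\le C$ and $\mu=1$, and all algorithms that are $\mathcal O(\gamma)$-stable in law with $\|\Delta\|_{\log(1/\zeta)}=\mathcal O(br^2)$. The worst-case $(1-\zeta)$-quantile of $X$ is
$$\tilde\Theta\big(r^2+\min\{r^{1+\alpha},(\gamma^2r)^{1/3}\}\big).$$

*Proof.* The lower bound is Theorem 3, since $\gamma/\zeta\ge1$. If $\gamma\le r$, then $\gamma\le(\gamma^2r)^{1/3}$, and (2) and (3) give the upper bound. If $\gamma>r$, the minimum is $r^{1+\alpha}$ and (3) suffices. ∎

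**Remark 2.** Take $\gamma=1/n$ and the optimization error $r^2=\tilde\Theta\big(\frac p{n^2\epsilon^2}\big)$ that underlies the rate of Kang et al. For $p\ge Cn$ and $\zeta\le\delta/8$, the sharp guarantee for such $(\epsilon,\delta)$-DP algorithms is
$$\tilde\Theta\left(\frac p{n^2\epsilon^2}+\min\left\{\Big(\frac{\sqrt p}{n\epsilon}\Big)^{1+\alpha},\ \frac{p^{1/6}}{n\,\epsilon^{1/3}}\right\}\right).$$
For $p\asymp n$ and constant $\epsilon$, their rate is $n^{-1/2}$, and stability with shared noise would give $n^{-1}$. Stability in law gives exactly $n^{-5/6}$ for $\alpha\le2/3$ and $n^{-(1+\alpha)/2}$ for $\alpha\ge2/3$.

**Remark 3.** The usual replace-one argument gives $\mathbb EX\le\mathbb E\Delta+\gamma$. When $\gamma=r^2=1/n$, Markov's inequality then gives $X=\mathcal O(1/(n\zeta))$ with probability $1-\zeta$. For $\alpha\le2/3$, Theorem 3 shows that this is sharp down to $\zeta=\tilde\Theta(n^{-1/6})$.

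**Remark 4.** Theorem 3 limits what can be deduced from stability, privacy and optimization error. It is not a minimax lower bound over all private learners. Its privacy claim needs $\zeta\le\delta/8$. This regime is covered by the statements of Kang et al., which allow any $\zeta>e^{-p/8}$ regardless of $\delta$.

Finally, we drop the PL condition and keep only the Bernstein condition.

**Theorem 4.** (a) Suppose Assumption 5 holds and the algorithm is $\gamma$-stable in law. For $q\ge2$, let $D_0=\|\Delta\|_q+q\gamma$. Then
$$\|X\|_q\lesssim D_0+\sqrt{q\gamma}\,(BD_0)^{1/4}.$$

(b) Let $n$ be large, $0<\zeta\le n^{-1/6}$ and $\gamma=n^{-2/3}\log^{1/3}n$. There are a problem with loss in $[0,2]$ and $B=\mathcal O(1)$, and a $(0,4\zeta)$-DP algorithm that is $\mathcal O(\gamma)$-stable in law, such that $\|\Delta\|_q\lesssim q\gamma$ for all $q\ge2$, while $X\gtrsim n^{-1/2}$ with probability greater than $\zeta$.

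The proof is in Appendix A.5. When the optimization error is of order $\gamma$, part (a) gives $\tilde{\mathcal O}(\gamma^{3/4})$. Part (b) shows that this exponent cannot be raised. It also shows that the Bernstein condition can fail to remove the $1/\sqrt n$ term, even when stability and optimization error are both polynomially smaller.

## 5. Conclusions

We have identified two limits on the stability approach to private learning under the PL condition. For gradient perturbation, the stability estimate $\frac{\sqrt p}{n\epsilon}$ is optimal under every coupling. For algorithms that are more stable in law, the square root of the optimization error improves to $r^2+(\gamma^2r)^{1/3}$ and no further. Hence the shared seed is a real hypothesis in the known $\tilde{\mathcal O}(1/n)$ high probability bound for stable algorithms. Our main example has dimension of order $n$, and we have not determined the sharp rate for $p\ll n$.

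## A. Details of Proofs

### A.1. Proof of Theorem 1

**The loss.** Write $\theta=(u,x)\in\mathbb R\times\mathbb R^{p-1}$ and let $z\in\{-1,0,1\}$. Fix a smooth, even, compactly supported function $\omega$ with $\omega(s)=-s^2$ on $[-1,1]$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. For $0<\rho\le r_0$, let
$$\ell(z,\theta)=\tfrac12(u-z)^2+\tfrac12\|x\|^2+W(\theta),\qquad W(\theta)=\rho^2\,\omega(u/\rho)\,\chi(\|x\|/r_0).$$
For an absolute constant $C_0\ge\sup|\omega''|$, we have $|W|\le C_0\rho^2$, $\|\nabla W\|\le C_0\rho$ and $\|\nabla^2W\|\le C_0$. Set
$$L=1+C_0,\qquad\eta=1/L,\qquad r_0=\eta\sigma\sqrt p/2,\qquad\rho=c_0r_0.$$
Since $W$ vanishes for $\|x\|\le r_0/2$, a small absolute $c_0$ ensures $|W|\le\frac14\|x\|^2$ and $\|\nabla W\|\le\frac12\|x\|$. The smoothness, Lipschitz and boundedness claims follow.

Let $F$ be the risk under any distribution of $z$ with mean $m$, and let $\bar\theta=(m,0)$. Then
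$$\tfrac14\|\theta-\bar\theta\|^2\le F(\theta)-F(\bar\theta)\le\tfrac34\|\theta-\bar\theta\|^2,\qquad\|\nabla F(\theta)\|\ge\tfrac12\|\theta-\bar\theta\|.$$
This gives the PL and quadratic growth conditions with $\mu=1/6$.

**A good event.** Take $S=(1,0,\dots,0)$ and $S'=(-1,0,\dots,0)$. Consider the unprojected run on $S$, so $m=1/n$. Let $b_{t,1}$ be the first coordinate of $b_t$. Let $\mathcal G$ be the event that, for all $1\le t\le T$,
$$\|x_t\|\ge r_0,\qquad|m-b_{t,1}|\le\rho/2,\qquad\|b_t\|\le\tfrac12.$$
Each condition fails with probability at most $2e^{-c_1p}$, for an absolute $c_1>0$:

- Given the past, $x_t$ is Gaussian with covariance $\eta^2\sigma^2I_{p-1}$, and a ball has the largest Gaussian measure when centred at the mean.
- We have $m\le\sigma\le\rho/4$ for large $p$, and $\rho\asymp\sigma\sqrt p$.
- We have $2\sigma\sqrt p\le\frac12$.

Hence $\mathbb P(\mathcal G^c)\le\frac1{20n}$ when $C$ is large.

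On $\mathcal G$, we have $\|\theta_t-\bar\theta\|\le(1-\frac\eta2)\|\theta_{t-1}-\bar\theta\|+\frac\eta2$, so $\|\theta_t-\bar\theta\|\le1$ for all $t$. A projection onto the ball of radius $2$ would therefore never act.

**The first coordinate.** On $\mathcal G$,
$$u_t=\Phi(u_{t-1})+\eta(m-b_{t,1}),\qquad\Phi(u)=u-\eta\big(u+\rho\,\omega'(u/\rho)\big).$$
This also holds for $t=1$, because $u_0=0$. The map $\Phi$ is odd and nondecreasing, and $\Phi(u)=(1+\eta)u$ on $[-\rho,\rho]$.

Define $y_0=0$ and $y_t=(1+\eta)y_{t-1}+\eta(m-b_{t,1})$. On $\mathcal G$, we have $u_t=y_t$ up to and including the first time that $|y_t|>\rho$. Moreover, neither sequence can leave $[\rho/2,\infty)$ or $(-\infty,-\rho/2]$ after entering it. So on $\mathcal G$, the event $y_T>\rho$ implies $u_T\ge\rho/2$.

The variable $y_T$ is Gaussian. Its mean is $\frac\eta n\sum_{s<T}(1+\eta)^s$, which is at least $2\rho$ because $T\ge C\log n$. Its standard deviation is at most $\eta\sigma\sum_{s<T}(1+\eta)^s$. Since $n\sigma\ge1$,
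$$\mathbb P[u_T\ge\rho/2]\ge\mathbb P\Big[\mathcal N(0,1)<\frac1{2n\sigma}\Big]-\frac1{20n}\ge\frac12+\frac1{10n\sigma}.$$
By symmetry, the same bound holds for $\mathbb P[u_T'\le-\rho/2]$ on $S'$. Under any coupling, both events occur with probability at least $\frac1{5n\sigma}$. Finally, $\ell(-1,\theta)-\ell(1,\theta)=2u$, so on their intersection $d(\theta_T,\theta_T')\ge|u_T-u_T'|\ge\rho$. ∎

### A.2. A Moment Inequality

**Lemma 2.** Let the algorithm be $\gamma$-stable in law, with $\gamma>0$. Let $f_\theta(z)$ and $Y(\theta)\ge0$ be uniformly bounded. Suppose that $d(\theta,\theta')\le\gamma$ implies
$$\sup_z|f_\theta(z)-f_{\theta'}(z)|\le\beta\qquad\text{and}\qquad|Y(\theta)-Y(\theta')|\le\gamma.$$
For $q\ge2$, write $f=f_{\hat\theta}$ and $\tilde Y=Y(\hat\theta)+q\gamma$. Then
$$\mathbb E\big[(Pf-P_nf-\beta)\,\tilde Y^{q-1}\big]\le3q\gamma\,\mathbb E\big[P|f|\;\tilde Y^{q-2}\big].\tag{4}$$
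If moreover $Pf_\theta=Ph_\theta$ for all $\theta$, then
$$\|X\|_q\le\|(P_nf)_+\|_q+\beta+q\gamma+\sqrt{3q\gamma\,\big\|P|f|\big\|_q}.\tag{5}$$

*Proof.* Let $\phi=(Y+q\gamma)^{q-1}$. Suppose $d(\theta,\theta')\le\gamma$. The mean value theorem and $(1+1/q)^{q-2}\le3$ give
$$|\phi(\theta)-\phi(\theta')|\le3q\gamma\,(Y(\theta')+q\gamma)^{q-2}.$$
Hence, for every $z$,
$$f_{\theta'}(z)\phi(\theta')-f_\theta(z)\phi(\theta)\le\beta\phi(\theta)+3q\gamma\,|f_{\theta'}(z)|\,(Y(\theta')+q\gamma)^{q-2}.$$

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Fix both datasets, take $z=z_i$, and integrate over a coupling from Definition 2, with $\theta$ trained on $S$ and $\theta'$ on $S^{(i)}$. Each term involves only one of the two outputs, so the resulting inequality depends only on their marginal laws.

Now integrate over the data. The dataset $S^{(i)}$ has the law of $S$ and is independent of $z_i$. Averaging over $i$ gives (4).

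For (5), take $Y(\theta)=Ph_\theta$ and put $y=\|\tilde Y\|_q$. By (4) and Hölder's inequality,
$$y^q\le\big(\|(P_nf)_+\|_q+\beta+q\gamma\big)\,y^{q-1}+3q\gamma\,\big\|P|f|\big\|_q\,y^{q-2}.$$
Divide by $y^{q-2}$, solve the quadratic inequality, and use $\|X\|_q\le y$. ∎

In the applications below, the case $\gamma=0$ follows by letting $\gamma\downarrow0$.

### A.3. Proof of Theorem 2

Let $g(z)=\nabla\ell(z,\theta^*)$, $\bar g=P_ng$ and $\kappa=\frac{G^2}{2\mu n}$. Since $Pg=0$, we have $\mathbb E\|\bar g\|\le G/\sqrt n$. The bounded differences inequality then gives $\big\|\,\|\bar g\|^2\big\|_q\lesssim qG^2/n$. Hence the random variable
$$V=4\big(\Delta+\kappa+\|\bar g\|^2/\mu\big)$$
satisfies $\|V\|_q\lesssim D$.

**Step 1: a linear minorant.** We claim that for each $\theta$ there is a vector $v$ with
$$h_\theta(z)\ge\langle g(z),v\rangle+\tfrac\mu2\|v\|^2-\kappa\qquad\text{for all }z.\tag{6}$$
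On every dataset, the PL condition at $\theta^*$ gives $R_n(\theta)-R_n(\theta^*)\ge-\|\nabla R_n(\theta^*)\|^2/(2\mu)$. Average this over datasets drawn from $Q^n$, where $Q$ is any finitely supported distribution:
$$Qh_\theta\ge-\frac{\|Qg\|^2}{2\mu}-\kappa=\min_{\|v\|\le G/\mu}\Big(\langle Qg,v\rangle+\frac\mu2\|v\|^2\Big)-\kappa.$$
The expression $\langle Qg,v\rangle+\frac\mu2\|v\|^2-Qh_\theta$ is affine in $Q$ and convex in $v$. By the minimax theorem, for any finite set of points $z$, a single $v$ in the ball satisfies (6) on that set. Compactness of the ball proves the claim.

Take $\theta=\hat\theta$. Averaging (6) over the sample gives $\frac\mu2\|v\|^2\le\Delta+\kappa+\|\bar g\|\|v\|$. Also, $h_{\hat\theta}-\langle g,v\rangle$ is at least $-\kappa$ and has mean $X$. Therefore
$$\mu\|v\|^2\le V,\qquad P\big|h_{\hat\theta}-\langle g,v\rangle\big|\le X+2\kappa.\tag{7}$$

**Step 2: a stable substitute for $v$.** Fix $s\ge D$. Put $\lambda=\mu s/D$ and $\varphi(y)=\sqrt{y^2+s^2}$. Then $|y|\le\varphi(y)\le|y|+s$ and $0\le\varphi''\le1/s$. Define
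$$u_\theta=\arg\min_{u\in\mathbb R^p}\Big\{P\varphi\big(h_\theta-\langle g,u\rangle\big)+\frac\lambda2\|u\|^2\Big\},\qquad f_\theta=h_\theta-\langle g,u_\theta\rangle.$$
We have $Pf_\theta=Ph_\theta$. The optimality condition is $\lambda u_\theta=P[\varphi'(f_\theta)g]$. In particular, $f_\theta$ is uniformly bounded.

Suppose $d(\theta,\theta')\le\gamma$, and let $J=\varphi'(f_\theta)-\varphi'(f_{\theta'})$. The bound on $\varphi''$ gives $J\,(f_\theta-f_{\theta'})\ge sJ^2$. Hence
$$\lambda\|u_\theta-u_{\theta'}\|^2=P\Big[J\big((h_\theta-h_{\theta'})-(f_\theta-f_{\theta'})\big)\Big]\le P\big[\gamma|J|-sJ^2\big]\le\frac{\gamma^2}{4s}.$$
So Lemma 2 applies with $\beta=\gamma+\gamma K/s$, where $K=G\sqrt{D/\mu}$.

**Step 3: the residual.** Write $u=u_{\hat\theta}$, $f=f_{\hat\theta}$ and $x=\|X\|_q$, which is finite. Compare $u$ with $v$ in the minimization. By (7) and $2\kappa\le s$,
$$P|f|+\frac\lambda2\|u\|^2\le X+s\,(2+V/D).$$
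It follows that $\big\|P|f|\big\|_q\lesssim x+s$ and $\mu\|u\|^2\le2X+4D+2V$. Since $P_nf\le\Delta+\|\bar g\|\|u\|$, the Cauchy-Schwarz inequality gives $\|(P_nf)_+\|_q\lesssim D+\sqrt{Dx}$.

Substituting into (5),
$$x\lesssim D+\sqrt{Dx}+q\gamma+\frac{\gamma K}s+\sqrt{q\gamma(x+s)}.$$
Absorbing the terms that contain $\sqrt x$ leaves
$$x\lesssim D+q\gamma+\frac{\gamma K}s+\sqrt{q\gamma s}.$$
The choice $s=\max\{D,(\gamma K^2/q)^{1/3}\}$ proves (2).

**Step 4: Hölder smoothness.** Assumptions 2 and 4 give
$$\tfrac\mu2\|\hat\theta-\theta_n^*\|^2\le\Delta,\qquad\tfrac\mu2\|\theta^*-\theta_n^*\|^2\le\|\bar g\|^2/(2\mu).$$
So $\mu\|\hat\theta-\theta^*\|^2\le V$. Assumption 3 and $Pg=0$ give $X\le H\|\hat\theta-\theta^*\|^{1+\alpha}$. Now (3) follows from Jensen's inequality. ∎

### A.4. Proof of Theorem 3

Set
$$N=2n,\qquad\Lambda=\sqrt{2\log(16n)},\qquad\tau=\min\{1,\gamma/a\},\qquad k=\lceil2\Lambda^2/\tau^2\rceil,\qquad\sigma=r/\sqrt k.$$
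Since $a/\gamma\le n^{1/3}$, we have $\log n\le k\lesssim n$.

**Step 1: the loss.** Choose unit vectors $g_1,\dots,g_N\in\mathbb R^k$ with $|\langle g_i,g_j\rangle|\le\tau$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors fail to have this property with probability at most $N^2e^{-k\tau^2/2}\le1/64$.

In the same way, choose unit vectors $c_A\in\mathbb R^{200N}$, one for each $A\subseteq[N]$, with $\langle c_A,c_{A'}\rangle\le1/8$ for $A\ne A'$. Embed them in $\mathbb R^{p-k}$, together with a unit vector $c_\perp$ orthogonal to all of them.

Let $P$ be uniform on $[N]$. On
$$\mathcal C=\{(v,w)\in\mathbb R^k\times\mathbb R^{p-k}:\ \|v\|\le2,\ \|w\|\le r\},$$
define
$$\ell(j,(v,w))=\tfrac12\|v-g_j\|^2+\tfrac12\|w\|^2+F_j(w),\qquad F_j(w)=16a\sum_{A\ni j}\Big(\frac{\langle c_A,w\rangle}r-\frac34\Big)_+^2.$$

Each $F_j$ is convex and continuously differentiable. Since $\|c_A+c_{A'}\|\le3/2$ for $A\ne A'$, at most one summand is nonzero at any point of $\mathcal C$. Hence $0\le F_j\le a$ and $\|\nabla F_j\|\le8a/r\le8$, and $\nabla F_j$ is $32a/r^2$-Lipschitz. Using $\|w-w'\|\le2r$ and $a\le r^{1+\alpha}$, we get
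$$\|\nabla F_j(w)-\nabla F_j(w')\|\le64\,\|w-w'\|^\alpha.$$

Let $g_S$ and $g_*$ be the sample mean and the population mean of the vectors $g_j$. The empirical and population minimizers are the interior points $(g_S,0)$ and $(g_*,0)$. The loss therefore has all the stated properties.

**Step 2: the algorithm.** For $\xi\in\mathbb R^k$, let
$$\Gamma(\xi)=\max\Big\{\max_j\frac{|\langle g_j,\xi\rangle|}{\Lambda\sigma},\ \frac{\|\xi\|}{2r}\Big\}.$$
This function is $1/\sigma$-Lipschitz. Mollify $\min\{1,(\frac52-\Gamma)_+\}$ at radius $\sigma/2$. The result is a smooth function $\chi:\mathbb R^k\to[0,1]$ with $\chi=1$ on $\{\Gamma\le1\}$, $\chi=0$ on $\{\Gamma\ge3\}$, and $\|\nabla\chi\|\le1/\sigma$.

Choose also a smooth $\psi:\mathbb R/\mathbb Z\to[0,1]$ that equals $1$ on an arc of length $2\zeta$, vanishes outside an arc of length $4\zeta$, and satisfies $|\psi'|\le2/\zeta$.

> **Algorithm 1**
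> 1. Draw independent $\xi\sim\mathcal N(0,\sigma^2I_k)$ and $U$ uniform on $\mathbb R/\mathbb Z$. Put $t=a\,\chi(\xi)\,\psi(U)$.
> 2. Let $v$ be the projection of $g_S+\xi$ onto the ball of radius $2$.
> 3. Let $A$ be the set of indices that do not occur in $S$.
> 4. Put $s=\frac34+\frac14\sqrt{t/a}$ if $t>0$, and $s=0$ otherwise.
> 5. Return $\hat\theta=(v,w)$, where $w=r\big(s\,c_A+\sqrt{1-s^2}\,c_\perp\big)$.

By construction,
$$\ell(j,\hat\theta)=\tfrac12\|v-g_j\|^2+\tfrac12r^2+t\,\mathbf 1_A(j).\tag{8}$$

**Step 3: claims 2, 3 and 4.** No sample point lies in $A$, so
$$\Delta=\tfrac12\|v-g_S\|^2+\tfrac12r^2\le\tfrac12\|\xi\|^2+\tfrac12r^2.$$
Claim 2 follows from $\big\|\,\|\xi\|^2\big\|_q\lesssim\sigma^2(k+q)$.

Since $|A|\ge N/2$, identity (8) gives $X\ge(r^2+t)/2$. A Gaussian tail bound and Markov's inequality give
$$\mathbb P[\Gamma(\xi)>1]<2Ne^{-\Lambda^2/2}+\tfrac14=\tfrac12.$$
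So $\mathbb P[t=a]>\zeta$, which proves claim 3.

The event $\psi(U)=0$ is independent of $\xi$ and of the data, and has probability at least $1-4\zeta$. On it, the output is a fixed function of $g_S+\xi$. The sensitivity of $g_S$ is at most $2/n$, and $\sigma\ge r/\sqrt p$. Under the conditions of claim 4, Lemma 1 shows that $g_S+\xi$ is $(\epsilon,\delta/2)$-DP. The algorithm is therefore $(\epsilon,\delta/2+4\zeta)$-DP, which proves claim 4.

**Step 4: the coupling.** Fix $S\sim S'$, with unseen sets $A$ and $A'$. If $a\le\gamma$, use the same $(\xi,U)$ in both runs. Then (8) gives $d(\hat\theta,\hat\theta')\le6/n+a\le7\gamma$.

Assume from now on that $a>\gamma$. Then $\tau=\gamma/a$ and $\Lambda/\tau\le\sqrt k\le2\Lambda/\tau$. The definition of $a$ gives
$$a\tau=\gamma,\qquad a\zeta\le\gamma,\qquad a\Lambda\sigma\le\gamma,\qquad a^2\le\frac{a^2\Lambda}\sigma\le\frac{2a^3\Lambda^2}{r\gamma}\le2\gamma.\tag{9}$$

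Let $\iota_j=\mathbf 1_{A'}(j)-\mathbf 1_A(j)$ and $e=\sum_j\iota_jg_j$. At most two of the $\iota_j$ are nonzero, and each such index occurs at most once in $S$. Therefore
$$\|e\|\le2,\qquad|\langle g_j,e\rangle-\iota_j|\le2\tau\ \text{ for all }j,\qquad|\langle g_S,e\rangle|\le2\tau+\frac2n.\tag{10}$$

Let $\pi$ be the density of $\xi$. Put $\bar\psi=\int\psi\le4\zeta$ and $\Psi(U)=\int_0^U(\psi-\bar\psi)$. The function $\Psi$ is well defined on the circle, and $|\Psi|\le4\zeta$. Consider the flow
$$\dot\xi=a\,\chi(\xi)\,\Psi'(U)\,e,\qquad\dot U=-a\,\Psi(U)\,\frac{\langle e,\nabla(\pi\chi)(\xi)\rangle}{\pi(\xi)}.\tag{11}$$
Its vector field is smooth and supported in the compact set $\{\Gamma\le3\}\times\mathbb R/\mathbb Z$. Moreover,
$$\operatorname{div}_\xi(\pi\dot\xi)+\partial_U(\pi\dot U)=a\Psi'\langle e,\nabla(\pi\chi)\rangle-a\Psi'\langle e,\nabla(\pi\chi)\rangle=0.$$
By Liouville's theorem, the flow preserves the law of $(\xi,U)$.

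Let $(\xi',U')$ be the image of $(\xi,U)$ at time $1$. Running Algorithm 1 on $S$ with $(\xi,U)$, and on $S'$ with $(\xi',U')$, is thus a coupling of the two outputs.

**Step 5: claim 1.** If $\Gamma(\xi)>3$, the point is fixed by the flow and $t=t'=0$. Then $\|v-v'\|\le2/n$, so $d(\hat\theta,\hat\theta')\le6/n$.

Otherwise the whole trajectory stays in $\{\Gamma\le3\}$, because all points outside this set are fixed. Along it, $\|\xi\|\le6r\le1$, so neither run uses the projection. Also $|\langle\xi,e\rangle|\le6\Lambda\sigma$, and hence
$$\frac{|\langle e,\nabla(\pi\chi)\rangle|}\pi\le\frac2\sigma+\frac{|\langle\xi,e\rangle|}{\sigma^2}\le\frac{8\Lambda}\sigma.$$
This gives $\|\dot\xi\|\le2a$ and $|\dot U|\le32a\zeta\Lambda/\sigma$. By (9), the quantity $t=a\chi(\xi)\psi(U)$ changes along the flow at speed
$$|\dot t|\le a\Big(\frac{\|\dot\xi\|}\sigma+\frac2\zeta|\dot U|\Big)\le\frac{66a^2\Lambda}\sigma=\mathcal O(\gamma).$$

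The first equation of (11) reads $\dot\xi=(t-a\chi\bar\psi)\,e$, and $a\bar\psi\le4\gamma$. Now let $t$ and $\xi$ denote the initial values. Integrating over unit time and using $\|g_{S'}-g_S\|\le2/n$, we obtain
$$|t'-t|=\mathcal O(\gamma),\qquad\|v'-v-te\|=\mathcal O(\gamma).$$
Substitute these into (8), with $v=g_S+\xi$. For every $j$,
$$\ell(j,\hat\theta')-\ell(j,\hat\theta)=t\big(\iota_j-\langle g_j,e\rangle\big)+t\langle g_S,e\rangle+t\langle\xi,e\rangle+\tfrac12t^2\|e\|^2+\mathcal O(\gamma).$$
By (10), the four explicit terms are bounded in absolute value by $2a\tau$, $2a\tau+2a/n$, $6a\Lambda\sigma$ and $2a^2$. Each of these is $\mathcal O(\gamma)$ by (9). So $d(\hat\theta,\hat\theta')=\mathcal O(\gamma)$ for every value of $(\xi,U)$. ∎

### A.5. Proof of Theorem 4

**Part (a).** Apply (4) with $f_\theta=h_\theta$, $\beta=\gamma$ and $Y(\theta)=P|h_\theta|$. Since $P|f|\le\tilde Y$ and $P_nf\le\Delta$,
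$$\mathbb E\big[X\tilde Y^{q-1}\big]\le\mathbb E\big[(\Delta+4q\gamma)\tilde Y^{q-1}\big].$$
Assumption 5 gives $\tilde Y^2\le2BX+2q^2\gamma^2$. Hence
$$\mathbb E\tilde Y^{q+1}\le\mathbb E\Big[\big(2B(\Delta+4q\gamma)+2q^2\gamma^2\big)\tilde Y^{q-1}\Big].$$
Hölder's inequality with exponents $\frac{q+1}2\le q$ and $\frac{q+1}{q-1}$ yields $\|\tilde Y\|_{q+1}^2\le8BD_0+2q^2\gamma^2$. So $\big\|P|f|\big\|_q\lesssim\sqrt{BD_0}+q\gamma$, and (5) proves the claim.

**Part (b).** Use the construction of Appendix A.4 with stability parameter $1/n$, $r=n^{-1/2}$ and $\alpha=1/2$. Then
$$a=n^{-5/6}\Lambda^{-2/3},\qquad k\asymp n^{1/3}\Lambda^{2/3},\qquad k/n\asymp\gamma,\qquad ka\asymp n^{-1/2}.$$
For $k\le N$, an $N\times k$ matrix of independent signs has operator norm $\mathcal O(\sqrt N)$ with probability at least $1/2$ (Vershynin 2018, Theorem 4.4.5). We may therefore also require
$$\frac1N\sum_j\langle g_j,y\rangle^2\lesssim\frac{\|y\|^2}k\qquad\text{for all }y.\tag{12}$$

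Make two changes to the construction. Replace the ball $\|v\|\le2$ by $\|v-g_*\|\le6r$, both in $\mathcal C$ and in the projection. Replace $g_S$ by $g_*$ in Algorithm 1.

Steps 4 and 5 are unaffected, because (10) holds for $g_*$ and the projection is still inactive on $\{\Gamma\le3\}$. So the algorithm is $\mathcal O(1/n)$-stable in law. It ignores the data when $\psi(U)=0$, so it is $(0,4\zeta)$-DP. As before, $X\ge a/2$ with probability greater than $\zeta$. Also $\Delta\lesssim r^2+\|g_S-g_*\|^2$, which gives $\|\Delta\|_q\lesssim q/n$.

With $y=v-g_*$, we have
$$h_\theta(j)=\Big[\tfrac12\|y\|^2+\tfrac12\|w\|^2+F_j(w)\Big]-\langle g_j-g_*,y\rangle.$$
The bracket is nonnegative, has mean $Ph_\theta$, and is at most $19r^2+a\lesssim1/k$. By (12), the last term has second moment $\lesssim\|y\|^2/k\le2Ph_\theta/k$. Therefore $Ph_\theta^2\lesssim Ph_\theta/k$. In addition, $|h_\theta|\lesssim r$.

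Now take $1+kh_\theta$ as the loss. It lies in $[0,2]$ for large $n$, because $kr\to0$, and it satisfies Assumption 5 with $B=\mathcal O(1)$. The stability, the optimization error and the excess risk are all multiplied by $k$. Since $k/n\asymp\gamma$ and $ka\asymp n^{-1/2}$, this proves (b). ∎
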